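# The Statistical Price of Learning Dynamic Spectral Risk from Full Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional elicitability lets a critic learn a dynamic spectral risk measure without nested simulation, provided it also learns auxiliary value-at-risk (VaR) functions. We determine the statistical cost of this substitution. We assume a finitely supported spectrum, a fixed horizon, bounded costs, states in $[0,1]^d$ and $r$-Hölder VaR functions. The state densities, and the conditional density of the risk-to-go near each VaR, are assumed only to be bounded above and below. We (i) prove that the minimax error for the dynamic risk of a policy from $N$ full episodes is $N^{-\min\{1/2,\,2r/(2r+d)\}+o(1)}$ whenever the value function is at least as smooth as the VaR, (ii) show that this rate persists when the states are uniform and the value function is known to be constant, and (iii) find the minimax exponent for a Hölder value function as a function of the number of inner transitions. In this class, no bias correction improves the exponent of the squared VaR error.

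## 1. Introduction

In risk-aware reinforcement learning (RL), an agent obtains time-consistent decisions by applying a risk measure recursively to its costs [18]. The resulting value function is nonlinear in the transition law, so it cannot be learnt by ordinary regression. The *nested approach* [8, 22] draws many inner transitions at each visited state. Coache, Jaimungal and Cartea [9] instead use the joint elicitability of a spectral risk measure and its quantiles [10] to train the critic on *full episodes*. See [14, 24] for recent developments.

A critic of this type must learn VaR functions that the agent may not otherwise need. Their estimation error enters the value function quadratically. If they are $r$-Hölder on a $d$-dimensional state space, this contributes about $N^{-2r/(2r+d)}$ to the error after $N$ episodes. We ask whether a better score, or an entirely different algorithm, can remove this term, and how many inner transitions are needed otherwise.

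Upper bounds with a squared quantile error are known for expected shortfall regression [2, 15] and robust policy evaluation [3, 4]. The lower bounds we know of do not settle whether this term is necessary. Elicitation complexity [11] counts the outputs of a score rather than the observations it needs. Structure-agnostic bounds [1] show that first-order corrections are optimal for several functionals when smoothness is not available.

Under Hölder smoothness, there are good reasons to expect an improvement. Higher-order corrections beat the squared nuisance error for many smooth functionals [16]. For instance, when $d=1$ a constant conditional variance can be estimated at rate $N^{-1/2}$ once the mean has smoothness $1/4$, although the plug-in bound requires $1/2$ [20, 23]. With two observations per state, the mean need not be learnt at all [7].

We show that neither improvement is available for spectral risk measures with finitely supported spectrum, in the class of Definition 2.1. Our contributions are:

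1. a lower bound for all algorithms that matches the squared VaR error up to a factor $N^{o(1)}$, even for uniform states and a constant value function;
2. the minimax exponent for every polynomial division of the simulation budget between episodes and inner transitions; and
3. a corresponding lower bound for choosing between two actions.

The lower bound uses priors with matching moments, a method developed for nonsmooth functionals in [5, 13]. The new ingredient is a construction in which the perturbations overlap and cover the whole state space while the value function remains exactly constant. The upper bounds adapt known estimators.

Section 2 describes the setting, and Section 3 states the minimax rates. We construct the priors in Section 4 and prove the lower bounds in Section 5. Section 6 gives matching algorithms, Section 7 treats policy selection, and Section 8 concludes.

## 2. Dynamic Risk Setting

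In this section, we define the environments and the data available to the critic.

Let $\mathcal T=\{0,\dots,T\}$ and $\mathcal S=[0,1]^d$. Under a fixed policy, an *environment* consists of the law of $s_0$ and Markov kernels that generate $(c_t,s_{t+1})\in[0,1]\times\mathcal S$ from $s_t$. As in [9], the one-step risk measure is
$$\rho=\sum_{j=1}^k p_j\,\mathrm{CVaR}_{\alpha_j},\qquad p_j>0,\quad \sum_jp_j=1,\quad 0<\alpha_1<\dots<\alpha_k<1 .$$
Put $\lambda_j=p_j/(1-\alpha_j)$. For a distribution function $F$ on $[0,1]$,
$$\rho(F)=\sum_j\lambda_j\int_{\alpha_j}^1F^{-1}(v)\,dv=1-\sum_j\lambda_j\int_0^1(F(c)-\alpha_j)_+\,dc. \tag{2.1}$$
Starting from $V_{T+1}=0$, define the risk-to-go, the value function and the VaR functions by
$$Z_t=c_t+V_{t+1}(s_{t+1}),\qquad V_t(s)=\rho(Z_t\mid s_t=s),\qquad Q_{j,t}(s)=\mathrm{VaR}_{\alpha_j}(Z_t\mid s_t=s).$$
We call $\bar V=\mathbb E[V_0(s_0)]$ the *dynamic risk of the policy*.

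We use the score $S_j(\mathfrak a,z)=\mathfrak a+(z-\mathfrak a)_+/(1-\alpha_j)$. If $Z$ is bounded with distribution function $F$, then
$$\mathbb E\big[S_j(\mathfrak a,Z)-S_j(\mathfrak a',Z)\big]=\frac1{1-\alpha_j}\int_{\mathfrak a'}^{\mathfrak a}(F(z)-\alpha_j)\,dz. \tag{2.2}$$
The expected score is minimised at $\mathrm{VaR}_{\alpha_j}(Z)$, where it equals $\mathrm{CVaR}_{\alpha_j}(Z)$ [17].

For $r>0$, the Hölder norm $\|\cdot\|_r$ is the maximum of the supremum norms of the derivatives of order less than $r$ and the $(r-\lceil r\rceil+1)$-Hölder seminorms of those of order $\lceil r\rceil-1$. We set $\|\cdot\|_0=\|\cdot\|_\infty$. Fix a constant $C_0\ge\max\{T+2,\,2/\alpha_1,\,2/(1-\alpha_k)\}$.

**Definition 2.1.** For $r,\beta>0$, the class $\mathcal P(r,\beta)$ consists of the environments such that, for all $t$, $j$ and $s$:

- **(A1)** $s_t$ has a density with values in $[1/C_0,C_0]$;
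- **(A2)** on the interval $|z-Q_{j,t}(s)|\le1/C_0$, the law of $Z_t$ given $s_t=s$ has a density with values in $[1/C_0,C_0]$;
- **(A3)** $\|Q_{j,t}\|_r\le C_0$;
- **(A4)** $\|V_t\|_\beta\le C_0$.

In $\mathcal P(r,\infty)$, condition (A4) is replaced by the requirement that every $V_t$ is constant.

**Definition 2.2.** An *$(n,m)$-sample* consists of $n$ independent episodes, with $m$ conditionally independent transitions drawn at each visited state. The first of these continues the episode. The budget per period is $N=nm$, and $m=1$ corresponds to full episodes.

Constants may depend on $T,d,r,\beta,\rho,C_0$ and on auxiliary parameters that are held fixed, but never on $n$ or $m$.

## 3. Minimax Rates

In this section, we state the main results. The infima range over all estimators, and the proofs are given in Sections 5 and 6.

**Theorem 3.1 (Dynamic risk).** *Let $0<r<\infty$ and $r\le\beta\le\infty$. For estimators based on $N$ full episodes,*
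$$\inf_{\hat V}\sup_{\mathcal P(r,\beta)}\mathbb E\,|\hat V-\bar V|=N^{-\min\left\{\frac12,\ \frac{2r}{2r+d}\right\}+o(1)}.$$

**Theorem 3.2 (Value function).** *Let $0<r<\infty$ and $0<\beta\le\infty$. Suppose $N=nm\to\infty$ and $\log m/\log N\to\mu\in[0,1)$. For estimators based on an $(n,m)$-sample,*
$$\inf_{\hat V_0}\sup_{\mathcal P(r,\beta)}\mathbb E\,\|\hat V_0-V_0\|_\infty=N^{-e(\mu)+o(1)},$$
*where*
$$e(\mu)=\min\left\{\frac{\beta}{2\beta+d},\ \frac{(1-\mu)\beta}{d},\ \max\Big\{\frac{2r}{2r+d},\ \mu\Big\}\right\}. \tag{3.1}$$
*For $\beta=\infty$, the first two entries are read as $1/2$ and $\infty$.*

Both theorems remain true if the states are known to be independent and uniform.

The first two entries of (3.1) are the usual exponents for regression with repeated observations [6, 21]. The third is the price of the auxiliary VaR. It determines the rate for full episodes, and makes it strictly slower than ordinary regression, exactly when
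$$r<\frac{\beta d}{2(\beta+d)}\qquad(\text{that is, } r<d/2\text{ when }\beta=\infty). \tag{3.2}$$
If (3.2) fails, full episodes attain the best exponent and nothing is lost by dropping nested simulation. If it holds, the effect of inner transitions is as follows.

| Inner transitions $m=N^\mu$ | Exponent | Effect |
|---|---|---|
| $0\le\mu\le\frac{2r}{2r+d}$ | $\frac{2r}{2r+d}$ | no gain over full episodes |
| $\frac{2r}{2r+d}\le\mu\le\frac\beta{2\beta+d}$ | $\mu$ | error about $1/m$ |
| $\frac\beta{2\beta+d}\le\mu<\frac{2\beta}{2\beta+d}$ | $\frac\beta{2\beta+d}$ | same as ordinary regression |

For example, take $d=8$, Lipschitz VaR functions and constant value functions. Accuracy $\varepsilon$ then requires $\varepsilon^{-5+o(1)}$ full episodes in the worst case, whereas $\varepsilon^{-2+o(1)}$ transitions suffice with nested simulation.

## 4. Moment Matching for Random Fields

In this section, we construct the priors for the lower bound.

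Lower bounds usually perturb the nuisance function independently on disjoint cubes. That leaves the VaR known on the faces of the cubes, and a constant value function can be estimated from nearby states. One could remove those states from the design, as in [12]. To keep the states uniform, we instead hide a change of value over the supports of an entire partition of unity.

Write $|\cdot|$ for the maximum norm. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{z\in\mathbb Z}\chi(\cdot-z)=1$. For a *site* $i\in\mathbb Z^d$, let $a_i(\xi)=\prod_{l=1}^d\chi(\xi_l-i_l)$. A *polynomial of degree at most $L$* in a pair of functions $(u,y)$ is a linear combination of products of at most $L$ point evaluations of $u$ and $y$.

**Proposition 4.1.** *Fix $d,L\ge1$. There are constants $\eta,R,U>0$ and a smooth bounded $\Psi:\mathbb R^d\times\mathbb R\to\mathbb R$, with bounded derivatives of every order, such that the following holds.*

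*For any distinct sites $i_1,\dots,i_M$, there are a finite set $\Theta$, smooth functions $u_\theta:\mathbb R^d\to[0,U]$ for $\theta\in\Theta$, probability vectors $\pi_0,\dots,\pi_M$ on $\Theta$, and real matrices $K_{i_1},\dots,K_{i_M}$ with $\pi_l=\pi_{l-1}K_{i_l}$. With $y_\theta(\xi)=\Psi(\xi,u_\theta(\xi))$, they satisfy:*

1. *The derivatives of $u_\theta$ of each order are bounded independently of $\theta$ and of the list of sites.*
2. *We have $\sum_{\theta'}|K_i(\theta,\theta')|\le2$. If $K_i(\theta,\theta')\ne0$, then $u_{\theta'}(\xi)=u_\theta(\xi)$ for $|\xi-i|>R$.*
3. *For every $\theta$ and every polynomial $P$ of degree at most $L$,*
$$\sum_{\theta'}K_i(\theta,\theta')\,P(u_{\theta'},y_{\theta'})=P(u_\theta,\ y_\theta-\eta a_i). \tag{4.1}$$

The proof occupies the next three subsections. Set $J=2L+1$. Fix a smooth $B:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put
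$$G=\lceil 4^dJ\,\mathrm{Lip}(B)\rceil,\qquad D_0=6G+9,\qquad q=D_0^2\binom{D_0+L}{L}.$$

### 4.1. A Recurrent Array

We first build an array in which every window reappears nearby, with a prescribed constant added to one column. This must hold at $J$ scales simultaneously. We use hierarchical concatenation of words, a standard device in symbolic dynamics.

**Lemma 4.2.** *There are integers $R_0=1$ and $R_\ell\ge6R_{\ell-1}$ for $1\le\ell\le J$, and an array $g:\mathbb Z^d\times\mathbb Z\to\mathbb Z_q$, with the following property. Put $\Lambda_\ell=(3G+4)R_{\ell-1}$. For every $1\le\ell\le J$, $i\in\mathbb Z^d$, $z_0\in\mathbb Z$ and $\sigma\in\mathbb Z_q$, each interval of $R_\ell+1$ consecutive integers contains an $H$ such that*
$$g(i',z+H)=g(i',z)+\sigma\mathbf 1_{i'=i}\quad\text{whenever }|i'-i|\le4R_{\ell-1},\ |z-z_0|\le\Lambda_\ell. \tag{4.2}$$

*Proof.* A *letter* is a function $\mathbb Z^d\to\mathbb Z_q$, and a *word* is a finite sequence of letters. The *translate* $W+b$ adds the letter $b$ to every letter of $W$.

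Let $W_0$ consist of the zero letter. Given $W_{\ell-1}$ and $R_{\ell-1}$, consider the words
$$(W_{\ell-1}+b_1)(W_{\ell-1}+b_2)\cdots(W_{\ell-1}+b_{2\Lambda_\ell+1}). \tag{4.3}$$
Let $W_\ell$ concatenate the finitely many such words in which every $b_l$ has period $8R_{\ell-1}+1$ in each coordinate. Set $R_\ell=\max\{6R_{\ell-1},\,2\,\mathrm{length}(W_\ell)\}$.

Let $(g(\cdot,z))_{z\in\mathbb Z}$ be the periodic repetition of $W_J$. For every $\ell$, this sequence is a concatenation of translates of $W_\ell$. The window $|z-z_0|\le\Lambda_\ell$ therefore lies in a subword of the form (4.3), whose letters $b_l$ need not have the stated period.

Let $\mathcal H$ be the given interval. The positions $z_0+\mathcal H$ contain a complete translate $W_\ell+b$. Choose letters $b_l'$ of period $8R_{\ell-1}+1$ that agree with $b_l-b+\sigma\mathbf 1_{\{i\}}$ on the cube $|i'-i|\le4R_{\ell-1}$. On this cube, the subword of $W_\ell+b$ indexed by $(b_l')$ equals the original subword plus $\sigma\mathbf 1_{\{i\}}$. The displacement between the two subwords belongs to $\mathcal H$ and satisfies (4.2). ∎

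Choose $\psi:\mathbb Z_q\to[0,1]$ whose values are algebraically independent over $\mathbb Q$, and define
$$\Psi(\xi,v)=\sum_{i\in\mathbb Z^d}\sum_{z\in\mathbb Z}a_i(\xi)\,\chi(v-z)\,\psi(g(i,z)).$$
All its derivatives are bounded.

Attach to each site $i$ the block of indices
$$\Pi_i=\{(\ell,\nu):1\le\ell\le J,\ \nu\in\mathbb Z^d,\ |i/R_\ell-\nu|<2\}.$$
Let $\Theta$ be the set of all choices $\theta_{\ell,\nu}\in\{0,\dots,R_\ell\}$ for $(\ell,\nu)\in\Pi_{i_1}\cup\dots\cup\Pi_{i_M}$. Define
$$u_\theta(\xi)=\sum_{\ell,\nu}\theta_{\ell,\nu}\,B(\xi/R_\ell-\nu).$$
At any point, at most $4^d$ terms of each scale are nonzero. Hence $u_\theta$ is $G$-Lipschitz, takes values in $[0,U]$ with $U=4^d\sum_\ell R_\ell$, and satisfies property 1.

### 4.2. Local Update

Fix a listed site $i$ and $\theta\in\Theta$. We construct the row $K_i(\theta,\cdot)$ in three steps.

**Step 1: perturbations at $J$ scales.** Let $\nu_\ell$ be a lattice point nearest to $i/R_\ell$, and put
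$$B_\ell(\xi)=B(\xi/R_\ell-\nu_\ell),\qquad E_\ell=\{\xi:|\xi-i|\le3R_\ell\},\qquad z_0=\lfloor u_\theta(i)\rfloor .$$
Then $B_\ell=1$ on $E_{\ell-1}$, $B_\ell=0$ outside $E_\ell$, and $a_i=0$ outside $E_0$.

For each $\sigma\in\mathbb Z_q$, use Lemma 4.2 to choose $H_\ell(\sigma)$ satisfying (4.2) and $0\le\theta_{\ell,\nu_\ell}+H_\ell(\sigma)\le R_\ell$. Take $H_\ell(0)=0$. For $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_J)$, let $\theta(\boldsymbol\sigma)\in\Theta$ be obtained by adding $H_\ell(\sigma_\ell)$ to $\theta_{\ell,\nu_\ell}$ for every $\ell$. Thus
$$u_{\theta(\boldsymbol\sigma)}=u_\theta+\sum_{\ell=1}^JH_\ell(\sigma_\ell)B_\ell .$$

For $\xi\in E_{\ell-1}$, we have
$$\Big|u_\theta(\xi)+\sum_{\ell'<\ell}H_{\ell'}(\sigma_{\ell'})B_{\ell'}(\xi)-z_0\Big|\le3GR_{\ell-1}+2R_{\ell-1}+1\le\Lambda_\ell-1 .$$
So (4.2) applies to every entry of $g$ used to evaluate $\Psi$ at this partial sum. We can therefore remove the shifts one at a time, starting with $\ell=J$. This gives:

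- On $E_\ell\setminus E_{\ell-1}$, where $a_i=0$, we have $y_{\theta(\boldsymbol\sigma)}=\Psi(\cdot,u_\theta+H_\ell(\sigma_\ell)B_\ell)$. This depends only on $\sigma_\ell$.
- On $E_0$, the function $y_{\theta(\boldsymbol\sigma)}$ is obtained from $y_\theta$ by adding $\sigma_1+\dots+\sigma_J$ to column $i$ of $g$.
- Outside $E_J$, nothing changes.

Let $\Gamma=\{g(i,z):|z-z_0|\le\Lambda_1\}$, which has at most $D_0$ elements. Define points $x^\sigma=(\psi(\omega+\sigma))_{\omega\in\Gamma}\in\mathbb R^\Gamma$ and the affine map
$$\mathcal A(x)=\Big(u_\theta,\ \ y_\theta+a_i\sum_{|z-z_0|\le\Lambda_1}\chi(u_\theta-z)\big(x_{g(i,z)}-\psi(g(i,z))\big)\Big).$$
The preceding observations show that
$$(u_{\theta(\boldsymbol\sigma)},y_{\theta(\boldsymbol\sigma)})=\mathcal A(x^{\sigma_1+\dots+\sigma_J})+\sum_{\ell=1}^Je_\ell(\sigma_\ell) \tag{4.4}$$
for pairs of functions $e_\ell(\sigma)$ with $e_\ell(0)=0$. Since the translates of $\chi$ sum to one,
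$$\mathcal A(x^0-\eta\mathbf 1)=(u_\theta,\ y_\theta-\eta a_i). \tag{4.5}$$

**Step 2: cancelling the terms $e_\ell$.** This step is a signed form of additive secret sharing. For each $\sigma$, we find a real signed measure $\mu_\sigma$ on $\{\boldsymbol\sigma:\sum_\ell\sigma_\ell=\sigma\}$ whose marginal on any $L$ coordinates is the unit mass at zero.

For $\sigma=0$, take the unit mass at zero. Otherwise, prescribe the Fourier transform on $\mathbb Z_q^J$ by
$$\hat\mu_\sigma(\mathbf v+l\mathbf 1)=\exp(2\pi\sqrt{-1}\,l\sigma/q)$$
whenever $l\in\mathbb Z_q$ and $\mathbf v$ has at most $L$ nonzero coordinates. Set it to zero at all other frequencies.

This is well defined because $J>2L$, so any two such vectors $\mathbf v$ have a common zero coordinate. Conjugate symmetry makes $\mu_\sigma$ real. Translating any frequency by $\mathbf 1$ multiplies the transform by $\exp(2\pi\sqrt{-1}\,\sigma/q)$, which gives the required support. The values with $l=0$ give the required marginals.

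On the support of $\mu_\sigma$, a polynomial of degree at most $L$ in (4.4) is a sum of functions of at most $L$ coordinates of $\boldsymbol\sigma$. Therefore
$$\sum_{\boldsymbol\sigma}\mu_\sigma(\boldsymbol\sigma)\,P(u_{\theta(\boldsymbol\sigma)},y_{\theta(\boldsymbol\sigma)})=P(\mathcal A(x^\sigma)). \tag{4.6}$$

**Step 3: interpolation.** Choose a set $\Sigma\subset\mathbb Z_q$ containing $0$, of size $\binom{\#\Gamma+L}{L}$, such that the sets $\Gamma+\sigma$ for $\sigma\in\Sigma$ are disjoint. A greedy choice succeeds because each chosen element excludes at most $D_0^2$ elements.

The coordinates of the points $x^\sigma$, $\sigma\in\Sigma$, are algebraically independent. The determinant for interpolation of degree $L$ is a nonzero integer polynomial in these coordinates, so it does not vanish. Let $\mathcal L_\sigma$ be the corresponding Lagrange polynomials, and set
$$K_i(\theta,\theta')=\sum_{\sigma\in\Sigma}\mathcal L_\sigma(x^0-\eta\mathbf 1)\sum_{\boldsymbol\sigma}\mu_\sigma(\boldsymbol\sigma)\,\mathbf 1_{\theta'=\theta(\boldsymbol\sigma)} .$$
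Equations (4.5) and (4.6) give (4.1). Taking $P=1$ shows that every row sums to one.

We have $\mathcal L_\sigma(x^0)=\mathbf 1_{\sigma=0}$, and there are only finitely many possible sets $\Gamma$ and $\Sigma$. Consequently, for $\eta\le1$,
$$\sum_{\theta'}\big|K_i(\theta,\theta')-\mathbf 1_{\theta'=\theta}\big|\le C\eta, \tag{4.7}$$
where $C$ depends only on $d$ and $L$. Property 2 follows for small $\eta$, with $R=3R_J$.

All choices above can be made using only $i$, $z_0$ and the numbers $\theta_{\ell,\nu_\ell}$. Thus $K_i$ reads and changes only the coordinates in $\Pi_i$.

### 4.3. Positivity

Let $\pi_0$ be uniform on $\Theta$. The matrices $K_i$ are signed, so it remains to prove that every $\pi_l$ is positive for some $\eta$ independent of $M$. We use the standard induction for polymer partition functions; see [19].

Call two distinct sites adjacent if their blocks intersect. Adjacent sites are at distance less than $4R_J$, so this graph has maximum degree at most $D=(8R_J)^d$. For a set $I$ of listed sites, define functions on $\Theta$, viewed as row vectors, by
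$$\mathcal Z_I=\mathbf 1\prod_{i\in I}K_i,\qquad \phi_I=\mathbf 1\prod_{i\in I}(K_i-\mathrm{Id}).$$
Products are taken in the listed order.

Each block has a bounded number of configurations, so (4.7) gives $|\phi_I|\le(C\eta)^{\#I}$ after increasing $C$. Matrices with disjoint blocks act on different coordinates. Hence $\phi_I$ is the pointwise product of the functions $\phi_{I'}$ over the connected components $I'$ of $I$.

Expand $\mathcal Z_I=\sum_{I'\subset I}\phi_{I'}$ and group the terms by the component containing a given $i\in I$. This gives
$$\mathcal Z_I=\mathcal Z_{I\setminus\{i\}}+\sum_{\substack{i\in I'\subset I\\ I'\text{ connected}}}\phi_{I'}\,\mathcal Z_{I\setminus\overline{I'}},$$
where $\overline{I'}$ consists of $I'$ and its neighbours.

We show by induction on $\#I$ that $\mathcal Z_I\ge\frac12\mathcal Z_{I\setminus\{i\}}>0$, starting from $\mathcal Z_\emptyset=1$. The induction hypothesis gives
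$$0<\mathcal Z_{I\setminus\overline{I'}}\le2^{(D+1)\#I'}\mathcal Z_{I\setminus\{i\}}.$$
At most $D^{2l}$ connected sets of size $l$ contain $i$, as one sees by walking around a spanning tree. Therefore
$$\mathcal Z_I\ge\Big(1-\sum_{l\ge1}\big(2^{D+1}D^2C\eta\big)^l\Big)\mathcal Z_{I\setminus\{i\}}\ge\tfrac12\mathcal Z_{I\setminus\{i\}}$$
when $\eta$ is small in terms of $d$ and $L$.

Since $\pi_l=\mathcal Z_{\{i_1,\dots,i_l\}}/\#\Theta$ is positive and has total mass one, Proposition 4.1 is proved. ∎

## 5. Lower Bounds

In this section, we turn the random fields into environments. Let $\rho_*$ be the risk of the uniform law on $[0,1]$, and set
$$b_{N,m}=\min\{N^{-2r/(2r+d)},\ m^{-1}\}.$$

Call an environment *simple* if $s_0$ is uniform and all later states and costs are uniform, mutually independent, and independent of $(s_0,c_0)$. It is specified by the conditional density $f(\cdot\mid s)$ of $c_0$, and it satisfies $V_0(s)=\rho(c_0\mid s_0=s)+T\rho_*$.

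**Theorem 5.1.** *Fix $r>0$, $\gamma\ge0$ and $\varepsilon>0$. For all sufficiently large $N=nm$, there are two priors on simple environments in $\mathcal P(r,\infty)$ and a number*
$$\Delta\asymp N^{-(3+\gamma)\varepsilon}\,b_{N,m}^{\,1+\gamma/2}$$
*with the following properties.*

1. *Under the first prior, $\rho(c_0\mid s_0=s)=\rho_*$ for every $s$. Under the second, $\rho(c_0\mid s_0=s)=\rho_*+\Delta$ for every $s$.*
2. *Uniformly under both priors, $\sup_s\|f(\cdot\mid s)-1\|_\gamma=o(1)$.*
3. *The two induced laws of an $(n,m)$-sample are at total variation distance $O(1/N)$.*

*Proof.* Choose an integer $L\ge2/\varepsilon$, and put
$$h=N^{-1/(2r+d)},\qquad \delta=N^{-\varepsilon}b_{N,m}^{1/2},\qquad\kappa=N^{-\varepsilon}\delta^\gamma .$$
Apply Proposition 4.1, with degree $2L$, to an enumeration of $\{0,\dots,\lceil1/h\rceil\}^d$. Let $A_l=a_{i_1}+\dots+a_{i_l}$. Then $M=O(N)$, $A_0=0$, and $A_M=1$ on $[0,1/h]^d$.

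Multiply $\Psi$ by a smooth cutoff in its second argument that equals one on $[0,U]$. This gives it compact support in that argument and leaves every $y_\theta$ unchanged.

**Step 1: the cost distributions.** Write $\alpha=\alpha_1$. Choose smooth functions $\varphi_1,\varphi_2$ with disjoint compact supports in $(0,1)$ such that:

- $\varphi_1=1$ near $\alpha$, $\int_\alpha^1\varphi_1=0$, and its support lies below $\alpha_2$ if $k\ge2$;
- $\varphi_2$ is supported in $(\alpha_k,1)$, and $\int\varphi_2=1/\sum_j\lambda_j$.

For small $\tau$ and $w$, the function $\bar F(c)=c-\tau\varphi_1(c)-w\varphi_2(c)$ is a distribution function. It crosses $\alpha$ at $\alpha+\tau$, and crosses each other $\alpha_j$ at $\alpha_j$. The second formula in (2.1) gives
$$\rho(\bar F)=\rho_*-\tfrac12\lambda_1\tau^2+w. \tag{5.1}$$

For a state $s$, put $\xi=s/h$. Let $F_s^0$ be the distribution function with quantile function
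$$v\longmapsto v+\kappa\delta\,\partial_2\Psi\big(\xi,(v-\alpha)/\delta\big).$$
For large $N$, this map is strictly increasing and differs from the identity only within $O(\delta)$ of $\alpha$. Note that $F_s^0$ does not depend on $\theta$.

For a pair $(u,y)$ of the form $(u_\theta,y_\theta+\eta A_l)$, give $c_0$ the conditional distribution function
$$F_s=F_s^0-\tau\varphi_1-w\varphi_2,\qquad\tau=\delta u(\xi),\qquad w=\lambda_1\kappa\delta^2y(\xi)+\tfrac12\lambda_1\tau^2. \tag{5.2}$$

The inverse of $z\mapsto z+\kappa\,\partial_2\Psi(\xi,z)$ differs from the identity by $O(\kappa)$ in every derivative. Hence the density of $F_s^0$ is within $O(\kappa\delta^{-\gamma})$ of $1$ in the norm $\|\cdot\|_\gamma$. The other terms in (5.2) contribute $O(\delta)$. Thus (5.2) defines a distribution, and property 2 holds.

**Step 2: the VaR and the value.** Wherever $F_s^0$ differs from the identity, we have $\varphi_1=1$ and $\varphi_2=0$. It follows that
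$$F_s^{-1}(v)=\bar F^{-1}(v)+\kappa\delta\,\partial_2\Psi\big(\xi,(v+\tau-\alpha)/\delta\big).$$
The last term vanishes on $[\alpha_j,1]$ for $j\ge2$, and its integral over $[\alpha,1]$ is $-\kappa\delta^2\Psi(\xi,u(\xi))$. By (2.1) and (5.1),
$$\rho(F_s)=\rho_*+\lambda_1\kappa\delta^2\big(y(\xi)-\Psi(\xi,u(\xi))\big)=\rho_*+\lambda_1\kappa\delta^2\eta A_l(\xi). \tag{5.3}$$

The first VaR is
$$F_s^{-1}(\alpha)=\alpha+\delta\big[u_\theta(\xi)+\kappa\,\partial_2\Psi(\xi,u_\theta(\xi))\big].$$
The bracket has bounded derivatives of every order in $\xi$. As a function of $s$, this VaR therefore differs from $\alpha$ by $O(\delta h^{-r})=o(1)$ in $\|\cdot\|_r$. The other VaRs are constant.

Let $\mathbb P[u,y]$ denote the law of the sample in the simple environment (5.2), and define
$$\mathbb P_l=\sum_\theta\pi_l(\theta)\,\mathbb P[u_\theta,\ y_\theta+\eta A_l].$$
Our two priors are those defining $\mathbb P_0$ and $\mathbb P_M$. They are supported on $\mathcal P(r,\infty)$. By (5.3), property 1 holds with $\Delta=\lambda_1\eta\kappa\delta^2$.

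**Step 3: indistinguishability.** Fix $l$ and $\theta$, and write $i=i_l$. Let $f$ be the conditional density for $(u_\theta,y_\theta+\eta A_{l-1})$, and let $f_{\theta'}$ be that for $(u_{\theta'},y_{\theta'}+\eta A_l)$. Consider only $\theta'$ with $K_i(\theta,\theta')\ne0$, and put $X_{\theta'}=f_{\theta'}/f-1$.

The common term $F_s^0$ cancels in $f_{\theta'}-f$, and $f\ge1/2$. Hence
$$|X_{\theta'}(s,c)|\le C\delta\,\mathbf 1_{|s/h-i|\le R},\qquad\int X_{\theta'}(s,c)f(c\mid s)\,dc=0. \tag{5.4}$$

Label the state–cost pairs at period zero by $e=1,\dots,N$, with each state repeated $m$ times. The likelihood ratio of the two sample laws is
$$\prod_{e=1}^N\big(1+X_{\theta'}(s^e,c^e)\big)=\sum_{E\subset\{1,\dots,N\}}X_{\theta'}^E,\qquad X_{\theta'}^E=\prod_{e\in E}X_{\theta'}(s^e,c^e).$$

By (5.2), $X_{\theta'}^E$ is a polynomial of degree at most $2\,\#E$ in $(u_{\theta'},y_{\theta'})$. For $E\ne\emptyset$, this polynomial vanishes at $(u_\theta,y_\theta-\eta a_i)$. Thus (4.1) gives
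$$\sum_{\theta'}K_i(\theta,\theta')X_{\theta'}^E=0\qquad\text{for }1\le\#E\le L. \tag{5.5}$$

Let $\nu$ count the initial states with $|s/h-i|\le R$, and let $\bar\nu=\nu/\max\{1,nh^d\}$. Since $\nu$ is binomial with mean $O(nh^d)$, we have $\mathbb E e^{\bar\nu}\le C$. Moreover,
$$\delta^2m\max\{1,nh^d\}=\delta^2/b_{N,m}=N^{-2\varepsilon}.$$

Under $f$, and conditionally on the states, the variables $X_{\theta'}^E$ are orthogonal by (5.4). For large $N$, we obtain
$$\mathbb E\Big(\sum_{\#E>L}X_{\theta'}^E\Big)^2\le\mathbb E\sum_{p>L}\frac{(C\delta^2m\nu)^p}{p!}\le(CN^{-2\varepsilon})^{L+1}\,\mathbb Ee^{\bar\nu}=O(N^{-4}).$$

Combining this with (5.5), the unit row sums of $K_i$, and property 2 of Proposition 4.1 gives
$$\Big\|\sum_{\theta'}K_i(\theta,\theta')\,\mathbb P[u_{\theta'},y_{\theta'}+\eta A_l]-\mathbb P[u_\theta,y_\theta+\eta A_{l-1}]\Big\|_{\rm TV}=O(N^{-2}).$$
Averaging over $\pi_{l-1}$ yields $\|\mathbb P_l-\mathbb P_{l-1}\|_{\rm TV}=O(N^{-2})$. Summing over the $M=O(N)$ steps proves property 3. ∎

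*Proof of the lower bounds in Theorems 3.1 and 3.2.* Apply Theorem 5.1 with $\gamma=0$. Any estimate of $\bar V$, or of $V_0$ at one point, gives a test between the priors by comparison with the midpoint of the two possible values. The two error probabilities sum to $1-O(1/N)$ or more. The worst-case expected error is therefore at least $\Delta/5$ for large $N$. Since $\varepsilon$ is arbitrary and $\mathcal P(r,\infty)\subset\mathcal P(r,\beta)$, both minimax errors are at least $b_{N,m}N^{-o(1)}$.

The remaining terms follow from standard two-point comparisons. Compare uniform costs with the simple environment $F_s(c)=c-w(s)\varphi_2(c)$. Its VaRs are constant, and its value differs from that of uniform costs by $w(s)$, by (5.1).

Taking $w\equiv\kappa_0N^{-1/2}$, with $\kappa_0$ small, gives Kullback–Leibler divergence $O(\kappa_0^2)$. This yields a lower bound of order $N^{-1/2}$.

For finite $\beta$, let $s^\circ$ be the centre of $\mathcal S$, and take
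$$w(s)=\kappa_0H^\beta B\big(4(s-s^\circ)/H\big),\qquad H=\max\{N^{-1/(2\beta+d)},(2n)^{-1/d}\}.$$
For small $\kappa_0$, this environment lies in $\mathcal P(r,\beta)$. The total variation distance is at most $nH^d$, which bounds the probability of visiting the support of $w$. By Pinsker's inequality, it is also at most $C\kappa_0(NH^{2\beta+d})^{1/2}$. One of these bounds is at most $1/2$, so the minimax error for $V_0$ is at least a constant times $H^\beta$. ∎

**Remark 5.2.** Finite smoothness of the cost density does not remove the dependence on dimension. If these densities must also have $\gamma$-Hölder norm at most $C_0$, Theorem 5.1 still gives the lower bound $N^{-(2+\gamma)r/(2r+d)-o(1)}$ for full episodes and a constant value function. We do not claim that this exponent is sharp for $\gamma>0$.

## 6. Algorithm

We now prove the upper bounds. The critic first fits the VaRs and then regresses the resulting scores on the state, following the two-step method of [2, 4, 15]. We use piecewise polynomials in place of the neural networks of [9].

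In this section, $\lesssim$ hides constants and powers of $\log N$. The probabilistic bounds hold simultaneously with probability $1-O(1/N)$. All final estimates are bounded, so the exceptional event is negligible in expectation.

### 6.1. Value Function Estimation

Divide the episodes into $2T+3$ groups of comparable size. Each period uses two groups of its own, and the last group is reserved for Section 6.2.

Partition $\mathcal S$ into cubes of side $h$, and separately into cubes of side $H$, where
$$h^d\asymp N^{-d/(2r+d)}\log^2N,\qquad H^d\asymp\max\{N^{-d/(2\beta+d)},\,n^{-1}\}\log^2N .$$
Set $\hat V_{T+1}=0$. For $t=T,\dots,0$, put $\hat Z_t=c_t+\hat V_{t+1}(s_{t+1})$ and perform the following steps.

1. **Estimate the VaRs.** Suppose $m\le N^{2r/(2r+d)}$. On each $h$-cube, use the first group to minimise the empirical score $S_j(g(s_t),\hat Z_t)$ over polynomials $g$ of degree less than $r$ that are bounded by $T+2$ on the cube. For larger $m$, instead minimise over constants in $[-T-2,T+2]$ at each state of the second group, using half of its transitions. Call the result $\hat Q_{j,t}$.
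2. **Form the responses.** At each state of the second group, average $\sum_jp_jS_j(\hat Q_{j,t}(s_t),\hat Z_t)$ over the unused transitions.
3. **Estimate the value.** On each $H$-cube, fit these responses by least squares with a polynomial of degree less than $\beta$. If $\beta=\infty$, fit one constant on $\mathcal S$. Clip the result to $[0,T+1-t]$ to obtain $\hat V_t$.

*Proof of the upper bound in Theorem 3.2.* Fix $t$ and condition on the groups used at later periods. Put $\epsilon=\|\hat V_{t+1}-V_{t+1}\|_\infty$.

**The design.** For a cube $A$ used in a fit, let $n_A$ be the number of its sampled states and $\|\cdot\|_A$ their empirical $L^2$ norm. Each such cube has $n\,\mathrm{vol}(A)$ at least a constant times $\log^2N$. Then
$$n_A\asymp n\,\mathrm{vol}(A),\qquad\sup_A|g|\le C\|g\|_A \tag{6.1}$$
for every polynomial $g$ of the degree used. The first statement follows from (A1) and Chernoff's bound. For the second, rescale $A$ to the unit cube. By (A1), the population Gram matrix of the monomials has its smallest eigenvalue bounded below. Hoeffding's inequality for its finitely many entries gives the same property for the empirical matrix.

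**The VaRs.** Write $Q=Q_{j,t}(s)$, and let $F$ be the conditional distribution function of $Z_t$. By (A2), $|F(z)-\alpha_j|\asymp|z-Q|$ on any fixed bounded interval. The distribution function of $\hat Z_t$ lies between $F(\cdot-\epsilon)$ and $F(\cdot+\epsilon)$. Thus (2.2) gives, for $|\mathfrak a|\le T+2$,
$$C^{-1}(\mathfrak a-Q)^2-C\epsilon^2\le\mathbb E\big[S_j(\mathfrak a,\hat Z_t)-S_j(Q,\hat Z_t)\,\big|\,s_t=s\big]\le C(\mathfrak a-Q)^2+C\epsilon^2. \tag{6.2}$$

Given the states, the score differences are independent and bounded by $C|\mathfrak a-Q|$. Apply Bernstein's inequality to a $1/N$-net of the admissible polynomials, which has size $N^{O(1)}$. Uniformly in $g$, the empirical score difference deviates from its mean by at most
$$C\|g-Q_{j,t}\|_A\sqrt{\frac{\log N}{mn_A}}+C\frac{\log N}{mn_A}.$$
Comparing the minimiser with a Taylor polynomial of $Q_{j,t}$, and using (6.2), gives
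$$\|\hat Q_{j,t}-Q_{j,t}\|_A^2\le C\Big(h^{2r}+\epsilon^2+\frac{\log N}{mn_A}\Big).$$
Applying (6.1) to the difference between the fit and that Taylor polynomial gives the same bound in supremum norm.

For a fit at a single state, the same argument gives squared error at most $C(\epsilon^2+m^{-1}\log N)$. In both cases, wherever $\hat Q_{j,t}$ is defined,
$$|\hat Q_{j,t}-Q_{j,t}|^2\lesssim b_{N,m}+\epsilon^2. \tag{6.3}$$

**The value.** Condition also on the states of the second group and on the VaR estimates. By (2.2), (6.3) and the Lipschitz property of $S_j$, each response has mean $V_t(s_t)$ up to an error $\lesssim b_{N,m}+\epsilon$.

The centred responses are independent averages of order $m$ independent bounded variables. By Hoeffding's inequality, their projection on the fixed-dimensional polynomial space has empirical norm at most $C(\log N/(mn_A))^{1/2}$.

Least squares contracts the empirical norm and reproduces a Taylor polynomial of $V_t$, whose error is $O(H^\beta)$. Using (6.1), we conclude that
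$$\|\hat V_t-V_t\|_\infty\lesssim\epsilon+b_{N,m}+N^{-\beta/(2\beta+d)}+n^{-\beta/d}. \tag{6.4}$$
For $\beta=\infty$, the last two terms are replaced by $N^{-1/2}$. Backward induction over the fixed number of periods gives (3.1). ∎

### 6.2. Dynamic Risk Estimation

To estimate $\bar V$, we correct the first-order error of the critic along each episode. Related corrections appear in [3].

*Proof of the upper bound in Theorem 3.1.* Let $m=1$ and $\beta\ge r$. By (6.3) and (6.4), all estimates $\hat V_t$ and $\hat Q_{j,t}$ have uniform error at most some $\bar\epsilon\lesssim N^{-r/(2r+d)}$.

Condition on these estimates. For each episode in the reserved group, set $Y_{T+1}=0$ and
$$Y_t=\sum_j\Big[p_j\hat Q_{j,t}(s_t)+\lambda_j\mathbf 1_{\hat Z_t>\hat Q_{j,t}(s_t)}\big(c_t+Y_{t+1}-\hat Q_{j,t}(s_t)\big)\Big].$$
Let $\zeta_t=\sup_s|\mathbb E[Y_t\mid s_t=s]-V_t(s)|$. We make three replacements in this conditional expectation.

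- Replace $Y_{t+1}$ by $V_{t+1}(s_{t+1})$. By the Markov property, this costs at most $C\zeta_{t+1}$.
- Replace $\hat Z_t$ by $Z_t$ in the indicators. This matters only when $|Z_t-\hat Q_{j,t}(s_t)|\le\bar\epsilon$. That event has probability $O(\bar\epsilon)$ by (A2), so the cost is $O(\bar\epsilon^2)$.
- The expression is now $\sum_jp_jS_j(\hat Q_{j,t}(s_t),Z_t)$. Replacing $\hat Q_{j,t}$ by $Q_{j,t}$ costs $O(\bar\epsilon^2)$, by (2.2).

The resulting conditional expectation is $V_t(s)$. Hence $\zeta_t\le C\zeta_{t+1}+C\bar\epsilon^2$, and so $\zeta_0=O(\bar\epsilon^2)$. Since $Y_0$ is bounded, its average over the reserved group estimates $\bar V$ with expected error $\lesssim N^{-1/2}+N^{-2r/(2r+d)}$. ∎

## 7. Generalisation to Policy Selection

The lower bound also applies to an agent that only wishes to act well. Suppose there are two actions at period zero and no later decisions. The learner observes $n$ episodes and at most $m$ transitions at each visited state. It chooses the actions adaptively and then returns a possibly randomised policy.

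**Corollary 7.1.** *Fix $r,\varepsilon>0$. For all sufficiently large $N=nm$ and every such learner, there is a problem in which each action defines a simple environment in $\mathcal P(r,\infty)$, one action is optimal at every state, and the expected excess dynamic risk of the returned policy is at least $N^{-\varepsilon}b_{N,m}$.*

*Proof.* For the first action, use the priors of Theorem 5.1 with $\gamma=0$ and parameter $\varepsilon/4$. Give the second action the known distribution function $c-\frac\Delta2\varphi_2(c)$, whose risk is $\rho_*+\Delta/2$.

The entire interaction can be simulated from an $(n,m)$-sample of the first action. Its laws under the two priors are therefore at total variation distance $O(1/N)$.

Let $\hat p$ be the probability that the returned policy selects the first action, averaged over $s_0$. By (2.1), $\rho$ is concave under mixtures. The excess risk is thus at least $(1-\hat p)\Delta/2$ under the first prior and $\hat p\Delta/2$ under the second.

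The two expectations sum to at least $(1-O(1/N))\Delta/2$. One of them is at least $\Delta/5$, which exceeds $N^{-\varepsilon}b_{N,m}$ for large $N$. ∎

## 8. Conclusion

In the class of Definition 2.1, the squared VaR error of an elicitable critic is intrinsic to the estimation problem, up to a factor $N^{o(1)}$. It remains even when the value function is a single unknown number. Full episodes attain the best exponent exactly when (3.2) fails. When (3.2) holds, improving on them requires polynomially many inner transitions per state.

Our results concern exponents at a fixed horizon. The constants in Section 4 grow very rapidly with the number of matched moments, so the lower bound is asymptotic and does not identify logarithmic factors. We leave open those factors, the optimal dependence on the horizon, and the sharp exponent when the cost density is also smooth.
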